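# When Is a Larger Proximal Term Safe? Nonconvex Primal-Dual Decomposition with Uncoordinated Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong's proximal primal-dual algorithm (Prox-PDA) admits an extra proximal matrix $W$, which lets each block of variables shorten its own steps. We determine the order of the penalty that this freedom requires when the objective is $L$-smooth and nonconvex. For arbitrary $0\preceq W\preceq wI$ it is $L+\sqrt{Lw}$. For one weight per block there is a dichotomy. If every group of column blocks of the constraint matrix is either injective or spanning, a penalty of order $L$ works for all weights. For every other constraint matrix the order is $L+L^{4/5}w^{1/5}$, and below this level a larger proximal term can turn convergence into permanent oscillation. In the first case a fixed penalty also accommodates weights that rise, fall or tend to infinity independently, provided their increments are bounded. For consensus on a graph with $K$ nodes and resistance diameter $\mathcal R$, the threshold for arbitrary constant weights lies between $LK\mathcal R/4$ and $100LK\mathcal R$. All results also hold for the linearized algorithm, which includes a form of EXTRA.

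## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad Ax=\sum_{i=1}^K A_ix_i=b, \tag{1}
$$
where $x=(x_1,\dots,x_K)$ is divided into blocks, $0<\operatorname{rank}A<N$, and $f$ is smooth but possibly nonconvex. Prox-PDA [1] alternates a proximal minimization of the augmented Lagrangian, with penalty $\beta$, and a multiplier update.

Two side remarks in [1] prompt our work. One is that a term $\frac12\|x-x^r\|_W^2$ with $W\succeq0$ may be added to the primal step. The other concerns a variant in which the proximal parameter, the penalty and the dual stepsize grow together: convergence is described as hard to obtain if only some of them grow. We examine what happens when $W$ is enlarged and everything else is held fixed.

### 1.1 Motivating Examples

For a set $\mathcal I$ of blocks, let $A_{\mathcal I}$ be the corresponding column submatrix. Call it *spanning* if it has the same range as $A$. We say that $A$ is **uniform** if every $A_{\mathcal I}$ is injective or spanning. For scalar blocks, this means that the columns form a uniform matroid.

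**Consensus and sharing.** In distributed optimization, $A$ is the incidence matrix of a connected graph, and the weight of agent $i$ determines its local stepsize. Every proper group of blocks is injective, so $A$ is uniform. The sharing constraint $\sum_i x_i=b$ is also uniform, since each block is spanning.

**A nonuniform constraint.** Take $f(x)=\frac h2x_1^2+Lx_1x_2$ with $h>0$ and the constraint $x_2=0$, and put a large weight $w$ on $x_2$. The following heuristic predicts our exponent. The fast variable relaxes to $x_1=-Lx_2/h$, so the slow one sees curvature $-L^2/h$. This overwhelms the penalty if $h<L^2/\beta$. The relaxation then needs at least about $\beta^2/L^2$ iterations, while $x_2$ and its multiplier oscillate with period about $\sqrt{w/\beta}$. The two time scales meet when $\beta^5\approx L^4w$.

### 1.2 Literature Review

For convex problems, block-dependent stepsizes are well understood; see Pock and Chambolle [4], and [5, 6, 7] for networks. Recent adaptive methods synchronize the local stepsizes by min-consensus [8]. The convex analysis in [1, Section 4] allows every penalty and every constant $W$.

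In the nonconvex case, the closest work is [1], together with its conference version [2]. Applied to a constant $W$ of norm $w$, its analysis requires $\beta\gtrsim\sqrt{Lw}$, even for consensus. Boţ and Nguyen [9] allow nonmonotone variable metrics in proximal ADMM, but the metrics must be bounded and the bound enters their penalty condition. Sun and Hong [10] use constant node- and edge-dependent parameters tied to the network data. The analyses [11, 12] of nonconvex EXTRA [3] use a common stepsize. Ubl and Hale [13] treat locally chosen stepsizes for block coordinate descent, which has no multiplier. The divergence examples in [14] rely on local gradients that are not Lipschitz.

We borrow several tools. Our energy $E_r$ is a projected version of a term in the potential of [1]. Evaluating $f$ at an averaged iterate is standard in decentralized optimization [11], as is closing two estimates by a small-gain argument [7]. The cross term $J_r$ comes from the theory of damped waves [15]. The boundedness of diagonally weighted projections is the Dikin–Stewart–Todd theorem; see [16, 17].

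Our question is: *for which constraints does one penalty work for all proximal weights, and how fast must the penalty grow otherwise?* We are not aware of an earlier answer. For constant $0\preceq W\preceq wI$, the smallest safe penalty above $L$ has the following order. The constants depend on the matrices and the partition, but not on $L$ or $w$.

| Weights | $A$ uniform | $A$ not uniform |
|---|---|---|
| one weight per block | $L$ | $L+L^{4/5}w^{1/5}$ |
| any positive semidefinite matrix | $L+\sqrt{Lw}$ | $L+\sqrt{Lw}$ |

Section 3 proves the upper bounds, for time-varying weights, and Section 4 proves the lower bounds. Sections 5 and 6 treat separable objectives and networks.

## 2. The Algorithm

Fix a matrix $B$ and put $C=A^TA+B^TB$ and $\kappa=\|C\|$. Let $\sigma$ be the smallest positive eigenvalue of $A^TA$.

> **Algorithm 1. Prox-PDA with variable proximal weights**
>
> Choose $x^0$ and set $\mu^0=0$. For $r=1,2,\dots$, compute
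> $$x^r=\arg\min_x\ f^r(x)+\langle\mu^{r-1},Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2+\tfrac12\|x-x^{r-1}\|^2_{\beta B^TB+W_r},$$
> $$\mu^r=\mu^{r-1}+\beta(Ax^r-b).$$

We treat two versions together. The exact version, indexed by $\nu=0$, has $f^r=f$. The linearized version (Prox-GPDA in [1]), indexed by $\nu=1$, has $f^r(x)=\langle\nabla f(x^{r-1}),x\rangle$. A *block weight* is a matrix $\operatorname{diag}(w_1I,\dots,w_KI)$ with all $w_i\ge0$.

The optimality gap of [1] is
$$Q_r=\|\nabla f(x^r)+A^T\mu^r\|^2+\|Ax^r-b\|^2.$$
We say that a run **converges** if
$$
\sum_{r\ge1}\left(\frac{\|\nabla f(x^r)+A^T\mu^r\|^2}{\beta\kappa+\|W_r\|}+\beta\|Ax^r-b\|^2\right)<\infty. \tag{2}
$$
This implies $Ax^r\to b$ and
$$\min_{r\le T}Q_r=O\Big(1\Big/\sum_{r\le T}(\beta\kappa+\|W_r\|)^{-1}\Big).$$
For bounded weights it gives $Q_r\to0$ and the rate $O(1/T)$ of [1]. If $\|W_r\|=O(r^a)$ with $0\le a<1$, the rate is $O(T^{a-1})$. Linear growth still gives $\liminf Q_r=0$.

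## 3. The Convergence Analysis

We estimate the motion along the constraint and the motion across it separately. The interaction between the two determines the penalty.

### 3.1 The Assumptions

- **A1.** $\nabla f$ is $L$-Lipschitz with $L>0$, and $C\succeq I$.
- **A2.** The constraint is feasible, and $f\ge\underline f>-\infty$ on the feasible set.
- **A3.** $W_r\succeq0$ and $\|W_{r+1}-W_r\|\le\omega$ for all $r\ge1$.

Write $\ell=L+\omega$. The weights need not be monotone or bounded. They may also depend on earlier iterates, since the proof concerns a single run.

### 3.2 The Analysis Steps

By translation we assume $b=0$ in all proofs. Set
$$S=\beta A^TA,\qquad P_r=\beta B^TB+W_r,\qquad M_r=P_r+S\succeq\beta I,\qquad \Delta_r=W_{r+1}-W_r.$$
With $d^r=x^r-x^{r-1}$, $g^r=\nabla f(x^{r-\nu})$ and $y^r=A^T\mu^r$, the iteration reads
$$
g^r+y^r+P_rd^r=0,\qquad y^r=y^{r-1}+Sx^r. \tag{3}
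$$
Subtracting consecutive instances gives
$$
P_r(d^{r+1}-d^r)+Sx^{r+1}=\xi^r:=g^r-g^{r+1}-\Delta_rd^{r+1}. \tag{4}
$$

Let the columns of $Z$ be a basis of $\ker A$, and define
$$G_r=Z(Z^TP_rZ)^{-1}Z^T,\qquad \Pi_r=G_rP_r,\qquad R_r=I-\Pi_r.$$
The vector $R_rx$ is orthogonal to $\ker A$ with respect to both $P_r$ and $M_r$. It minimizes $\|\cdot\|_{P_r}$ and $\|\cdot\|_{M_r}$ over $x+\ker A$. Put
$$
k_r=\|G_r\|=\max_{0\ne n\in\ker A}\frac{\|n\|^2}{\|n\|^2_{M_r}}\le\frac1\beta,
\qquad
c_r=\max_{Ax\neq0}\frac{\|R_rx\|^2_{M_r}}{\|x\|_S^2}\ge1.
$$
Thus $k_r$ is the largest stepsize along the constraint, and $c_r$ measures the slowest relaxation across it.

Through Theorem 3.1 we assume A1–A3, and we assume that numbers $\gamma\ge1/\beta$ and $\Gamma$ satisfy, for all $r$ and $x$,
$$
\|R_rx\|^2\le\gamma\|x\|_S^2,\qquad k_rc_r\le\Gamma,\qquad \ell\gamma\le10^{-2},\qquad \ell^4\gamma^3\Gamma\le10^{-3}. \tag{5}
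$$
Then $\beta\ge100\ell$, so the subproblems are strongly convex. The minimizing property gives
$$\|R_{r+1}x\|^2_{M_{r+1}}\le\|R_rx\|^2_{M_{r+1}}\le(c_r+\omega\gamma)\|x\|_S^2.$$
The same holds with $r$ and $r+1$ exchanged, so
$$|c_{r+1}-c_r|\le0.01. \tag{6}$$

Decompose the iterates and the steps as
$$\bar x^r=\Pi_rx^r,\qquad e^r=R_rx^r,\qquad n^r=\Pi_rd^r=-G_rg^r,\qquad t^r=R_rd^r.$$
We will show that the following two quantities are summable:
$$F_r=\|n^r\|^2_{P_r},\qquad D_r=c_r\|d^r\|_S^2+\|x^r\|_S^2.$$
The first step controls the motion across the constraint.

**Lemma 3.1.** *Let $E_r=\|t^r\|_{P_r}^2+\|x^r\|_S^2$, $J_r=\langle t^r,e^r\rangle_{P_r}$ and $U_r=4c_rE_r+J_r$. Then $U_r\ge0$ and*
$$U_{r+1}\le U_r-\tfrac13D_{r+1}+17\gamma c_r\|\xi^r\|^2.$$

*Proof.* Nonnegativity follows from $|J_r|\le\sqrt{c_r}\,\|t^r\|_{P_r}\|x^r\|_S\le c_rE_r$.

Write $d=d^{r+1}$ and $t=R_rd$, so that $At=Ad$ and $\|t\|^2\le\gamma\|d\|_S^2$. The inner product of (4) with $t$ is
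$$\langle t-t^r,t\rangle_{P_r}+\langle x^{r+1},d\rangle_S=\langle\xi^r,t\rangle.$$
Hence
$$\|t\|_{P_r}^2+\|x^{r+1}\|_S^2-E_r\le-\|d\|_S^2+2\langle\xi^r,t\rangle\le-\tfrac34\|d\|_S^2+4\gamma\|\xi^r\|^2.$$
Since $\|t^{r+1}\|^2_{P_{r+1}}\le\|t\|^2_{P_{r+1}}\le\|t\|^2_{P_r}+\omega\gamma\|d\|_S^2$, we obtain
$$E_{r+1}-E_r\le-\tfrac12\|d\|_S^2+4\gamma\|\xi^r\|^2. \tag{7}$$

Next take the inner product of (4) with $e^r$. Using $\langle\xi^r,e^r\rangle\le\frac12\|x^r\|_S^2+\frac\gamma2\|\xi^r\|^2$, we get
$$
\begin{aligned}
\langle t,e^r\rangle_{P_r}-J_r&=\langle\xi^r,e^r\rangle-\langle x^{r+1},x^r\rangle_S\\
&\le\tfrac12\|d\|_S^2-\tfrac12\|x^{r+1}\|_S^2+\tfrac\gamma2\|\xi^r\|^2.
\end{aligned}
$$
Both $t^{r+1}-t$ and $e^{r+1}-e^r-t$ belong to $\ker A$. Therefore
$$J_{r+1}=\langle t,e^{r+1}\rangle_{P_{r+1}}=\langle t,e^r\rangle_{P_r}+\|t\|^2_{P_r}+\langle t,\Delta_re^{r+1}\rangle.$$
The middle term is at most $(c_r-1)\|d\|_S^2$. The last is at most $\omega\gamma\|d\|_S\|x^{r+1}\|_S\le\frac18(\|d\|_S^2+\|x^{r+1}\|_S^2)$. Thus
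$$J_{r+1}-J_r\le c_r\|d\|_S^2-\tfrac38\|x^{r+1}\|_S^2+\tfrac\gamma2\|\xi^r\|^2. \tag{8}$$
Combining (6)–(8) gives
$$U_{r+1}-U_r\le-c_r\|d\|_S^2-\tfrac38\|x^{r+1}\|_S^2+0.04E_{r+1}+17\gamma c_r\|\xi^r\|^2.$$
The claim follows from $E_{r+1}\le D_{r+1}$, $c_r\ge\frac38c_{r+1}$ and $\frac38-0.04>\frac13$. ∎

The second step controls the motion along the constraint.

**Lemma 3.2.** *With $\delta_r=L\|e^{r+1-\nu}\|+\omega\|e^r\|$,*
$$f(\bar x^{r+1})\le f(\bar x^r)-\tfrac14F_{r+1}+\tfrac32\gamma\delta_r^2.$$

*Proof.* Apply $\Pi_{r+1}$ to $x^{r+1}=\bar x^r+e^r+d^{r+1}$. Since $G_{r+1}P_re^r=0$,
$$
\bar d^r:=\bar x^{r+1}-\bar x^r=n^{r+1}+G_{r+1}\Delta_re^r=-G_{r+1}\tilde g^r,
\qquad \tilde g^r:=g^{r+1}-\Delta_re^r. \tag{9}
$$
Let $a_r=\|\bar d^r\|_{P_{r+1}}$. Then
$$\langle\tilde g^r,\bar d^r\rangle=-a_r^2,\qquad \|\bar d^r\|^2\le\gamma a_r^2,\qquad \|\nabla f(\bar x^{r+1-\nu})-\tilde g^r\|\le\delta_r.$$
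The descent inequality holds with the gradient taken at either endpoint. Hence
$$f(\bar x^{r+1})-f(\bar x^r)\le-a_r^2+\sqrt\gamma\,\delta_ra_r+\tfrac{L\gamma}2a_r^2\le-\tfrac12a_r^2+\gamma\delta_r^2. \tag{10}$$
Finally, (9) gives $F_{r+1}\le2a_r^2+2\gamma\delta_r^2$. ∎

We now combine the two estimates.

**Theorem 3.1.** *Under A1–A3 and (5), $\sum_r(F_r+D_r)<\infty$, and the run converges.*

*Proof.* Let $\mathcal F=\sum_{r=1}^TF_r$ and $\mathcal D=\sum_{r=1}^TD_r$. We have
$$\|\xi^r\|^2\le\ell\big(L\|d^{r+1-\nu}\|^2+\omega\|d^{r+1}\|^2\big),\qquad c_r\|d^r\|^2\le2\Gamma F_r+2\gamma D_r.$$
Together with (6), and the analogous estimate for $\delta_r^2$, these give
$$\sum_{r=1}^{T-1}c_r\|\xi^r\|^2\le2.02\,\ell^2(\Gamma\mathcal F+\gamma\mathcal D),\qquad \sum_{r=1}^{T-1}\delta_r^2\le\ell^2\gamma\mathcal D.$$
Sum the two lemmas. In the first sum, absorb the term in $\mathcal D$ using $\ell^2\gamma^2\le10^{-4}$. The result is
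$$
\begin{aligned}
\mathcal D&\le4U_1+2D_1+110\,\ell^2\gamma\Gamma\,\mathcal F,\\
\mathcal F&\le F_1+4\big(f(\bar x^1)-\underline f\big)+6\,\ell^2\gamma^2\,\mathcal D.
\end{aligned}
$$
The product of the two gains is $660\,\ell^4\gamma^3\Gamma\le0.66$. So both sums are bounded independently of $T$.

By (3), $\nabla f(x^r)+y^r=-P_rd^r+(\nabla f(x^r)-g^r)$. Since $L\le\beta$, its squared norm is at most
$$4\|M_r\|\,\|d^r\|_{M_r}^2\le4(\beta\kappa+\|W_r\|)(F_r+D_r).$$
This proves (2). ∎

It remains to estimate $\gamma$ and $\Gamma$, and here the structure of $A$ enters. We drop the index $r$.

**Lemma 3.3.** *There is $\chi\ge1$, depending only on $A$, $B$ and the partition, with the following properties.*

1. *If $W\preceq wI$, then $c\le(\kappa+w/\beta)/\sigma$ and $\|Rx\|^2\le(c/\beta)\|x\|_S^2$.*
2. *If $W$ is diagonal, then $\|Rx\|^2\le(\chi/\beta)\|x\|_S^2$.*
3. *If $W$ is a block weight and $A$ is uniform, then $kc\le\chi/\beta$.*

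*Proof.* Part 1 follows from
$$\beta\|Rx\|^2\le\|Rx\|_M^2\le\|A^\dagger Ax\|_M^2\le(\beta\kappa+w)\|Ax\|^2/\sigma.$$

For part 2, let $V$ be $C^{1/2}$ stacked on $I$. Then $Rx=x-Z\zeta$, where $\zeta$ solves the least squares problem $VZ\zeta\approx Vx$ with the diagonal weight $\Lambda=\operatorname{diag}(\beta I,W)$. By Cramer's rule and the Cauchy–Binet formula [17], $\zeta$ is a convex combination of the solutions $(VZ)_{\mathcal J}^{-1}(Vx)_{\mathcal J}$ of the nonsingular square subsystems. The coefficients are proportional to $\det\Lambda_{\mathcal J}\,(\det(VZ)_{\mathcal J})^2$. These finitely many solutions do not depend on $\beta$ or $W$, so $\|R\|$ is bounded independently of both. Now use $Rx=RA^\dagger Ax$.

For part 3, order the blocks so that $w_1\le\dots\le w_K$. Let $j$ be the first index for which $A_{\{1,\dots,j\}}$ is spanning. Every $Ax$ equals $Ax'$ for some $x'$ supported on these blocks with $\|x'\|^2\le\chi_1\|Ax\|^2$. Hence
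$$c\le\chi_1(\beta\kappa+w_j)/\beta.$$
By uniformity, no nonzero vector of $\ker A$ is supported on the first $j-1$ blocks. So $\|n\|^2\le\chi_2\sum_{i\ge j}\|n_i\|^2$ on $\ker A$, and
$$k\le\chi_2/(\beta+w_j).$$
Thus $kc\le\chi_1\chi_2\kappa/\beta$. The constants can be chosen to serve all of the finitely many orderings. ∎

**Theorem 3.2.** *There is $\bar c$, depending only on $A$, $B$ and the partition, such that under A1–A3 every run converges in each of the following cases.*

- **(Uniform constraints).** *$A$ is uniform, the $W_r$ are block weights, and $\beta\ge\bar c\,\ell$.*
- **(Diagonal weights).** *The $W_r\preceq wI$ are diagonal, and $\beta\ge\bar c\,(\ell+\ell^{4/5}w^{1/5})$.*
- **(General weights).** *$W_r\preceq wI$, and $\beta\ge\bar c\,(\ell+\sqrt{\ell w})$.*

*Proof.* Let $\Gamma_w=(\kappa+w/\beta)/(\sigma\beta)\ge1/\beta$. By Lemma 3.3, in the three cases we may take
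$$(\gamma,\Gamma)=(\chi/\beta,\chi/\beta),\qquad(\chi/\beta,\Gamma_w),\qquad(\Gamma_w,\Gamma_w).$$
In the first and third cases, (5) reduces to $\ell\gamma\le10^{-2}$. The second case also requires
$$\frac{\chi^3}{\sigma}\left(\frac{\kappa\ell^4}{\beta^4}+\frac{\ell^4w}{\beta^5}\right)\le10^{-3}.$$
All of these conditions hold when $\bar c$ is large enough. ∎

Every matrix is uniform for the partition with a single block. Thus, for every $A$, the proximal term $W_r=w_rI$ may tend to infinity under A3 while the penalty and the dual stepsize remain fixed. This settles the case of the remark in [1, Section 6] in which only the proximal parameter grows.

## 4. Discussion: The Conditions Are Sharp

We say that the algorithm **can oscillate** for a constant weight $W$ if the following holds. There are a bounded $f$ with $L$-Lipschitz gradient and a point $x^0$ for which the iterates are uniquely defined and bounded, but $\inf_rQ_r>0$. Such an $f$ also satisfies the assumptions of [1].

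For $0<\theta<\pi$ put $z=e^{i\theta}$, $s=1-z^{-1}$ and $m=|s|^2=2-2\cos\theta$. Then
$$s=\tfrac m2+i\sin\theta,\qquad \bar s=1-z,\qquad \frac1s+\frac1{\bar s}=1.$$
For a real symmetric matrix $H$, define
$$\Phi=S/s+sP+z^{-\nu}H.$$
Since $s+z^{-1}=1$, we have the following identity:
$$\text{the triples }(\nu,W,H)=(0,W,H)\text{ and }(1,W+H,H)\text{ give the same }\Phi. \tag{11}$$

**Lemma 4.1.** *If $M\succ LI$, $\|H\|\le L$ and $\Phi$ is singular, then the algorithm can oscillate. If $H$ is block diagonal, $f$ can be chosen separable over the same blocks.*

*Proof.* Let $\Phi u=0$ with $u\ne0$, and set $\hat y=\operatorname{Re}(Su/s)$. The sequences
$$x^r=\operatorname{Re}(z^ru),\qquad y^r=\operatorname{Re}(z^rSu/s)-\hat y$$
satisfy (3) and $y^0=0$ for the objective $\frac12x^THx+\hat y^Tx$.

In an orthonormal eigenbasis of $H$, chosen blockwise when $H$ is block diagonal, this objective is a sum of univariate quadratics. Keep each of them on a bounded interval containing the relevant coordinate of the orbit. Outside that interval, let its derivative return to zero with slope $\pm L$ and then stay zero. The resulting $f$ is bounded, has an $L$-Lipschitz gradient, and has the same gradients on the orbit. Since $M\succ LI$, the subproblems are strongly convex, so these sequences are the iterates.

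By (3), $Md^{r+1}=-(g^{r+1}+y^r+Sx^r)$. Together with $M\succ LI$, this gives $\|d^{r+1}\|^2=O(Q_r)$, and then $Q_{r+1}=O(Q_r)$. Hence $\|d^{r+1}\|^2+\|d^{r+2}\|^2=O(Q_r)$. The left side is bounded away from zero, because $d^r=\operatorname{Re}(z^rsu)$ and $z$ is not real. ∎

**Theorem 4.1.** *Let $C\succeq I$ and $\beta>L$.*

1. *If $A$ is not uniform and $5\kappa\beta\le L^{4/5}w^{1/5}$, the algorithm can oscillate for some block weight $W\preceq wI$.*
2. *For every $A$, if $5\kappa\beta\le\sqrt{Lw}$, the algorithm can oscillate for some $0\preceq W\preceq wI$.*

*Proof of part 1.* **Step 1: a fast feasible direction and a slow infeasible one.** Choose $\mathcal I$ such that $A_{\mathcal I}$ is neither injective nor spanning. Give weight $0$ to the blocks in $\mathcal I$ and weight $w$ to the others.

Let $Ax$ be a unit vector orthogonal to the range of $A_{\mathcal I}$. Every $x'$ with $Ax'=Ax$ satisfies $1=\langle Ax,A_{\mathcal I^c}x'_{\mathcal I^c}\rangle\le\sqrt\kappa\,\|x'_{\mathcal I^c}\|$. Thus $c\ge w/(\beta\kappa)$. The smallest positive eigenvalue of the pencil $(S,M)$ is $\lambda=1/c$, so
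$$\lambda\le\beta\kappa/w\le1/5.$$

Take $v$ with $Sv=\lambda Mv$ and $\|Av\|=1$. Take $n\in\ker A$ supported on $\mathcal I$ with $n^TCn=1$. Put
$$a=Cn=Mn/\beta,\qquad a'=A^TAv=\lambda Mv/\beta.$$
Then $a^Tn=a'^Tv=1$, $a^Tv=a'^Tn=0$, and $\|a\|^2,\|a'\|^2\le\kappa$.

**Step 2: the frequency.** Let $Y_\lambda=z^\nu(\lambda/s+(1-\lambda)s)$. Explicitly,
$$
Y_\lambda=\begin{cases}
\frac12\big(\lambda+(1-\lambda)m\big)+i\big((1-\lambda)m-\lambda\big)\frac{\sin\theta}m,&\nu=0,\\[2pt]
\frac12(3\lambda-m)+i(m-\lambda)\frac{\sin\theta}m,&\nu=1.
\end{cases}
$$
The imaginary part tends to $-\infty$ as $\theta\downarrow0$. It vanishes at $m=\lambda/(1-\lambda)$ and at $m=\lambda$, respectively. Hence at some intermediate frequency
$$Y_\lambda=\lambda(\alpha-i),\qquad \tfrac12\le\alpha\le\tfrac32,\qquad m\le2\lambda<1.$$
At the same frequency, $Y_0=\pm m/2+i\sin\theta$.

**Step 3: the Hessian.** Define
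$$\eta=\sqrt{(1+\alpha^2)\sin\theta},\qquad h=\alpha\sin\theta-\operatorname{Re}Y_0,$$
$$u=n+\frac{\eta}{\alpha-i}\,v,\qquad H=\beta\big[h\,aa^T-\eta\,(aa'^T+a'a^T)\big].$$
Since $\eta^2/(\alpha-i)=(\alpha+i)\sin\theta$, we get
$$z^\nu(S/s+sP)u=\beta(Y_0a+\eta a')=-Hu.$$
So $\Phi u=0$. From $\sin\theta\le\sqrt m<1$ we obtain $|h|\le2m^{1/4}$ and $\eta\le2m^{1/4}$. Therefore
$$\|H\|^4\le(6\beta\kappa)^4m\le2592\,(\beta\kappa)^5/w\le(5\beta\kappa)^5/w\le L^4,$$
and Lemma 4.1 applies.

*Proof of part 2.* Choose unit vectors $n\in\ker A$ and $n'$ with $A^TAn'=\sigma n'$. Let $\rho=6\beta\kappa$ and $\epsilon=\sqrt{3\rho/w}<1$, and set
$$v=n+\epsilon n',\qquad a=n-n'/\epsilon,\qquad a'=n'/\epsilon.$$
Define $M=\rho(aa^T+a'a'^T)$ on the span of $n,n'$, and $M=\rho I$ on its orthogonal complement. On that plane, $M$ has trace at most $3\rho/\epsilon^2=w$ and determinant $\rho^2/\epsilon^2$. Hence $(\rho/3)I\preceq M\preceq wI$, and $W=M-\beta C$ satisfies $LI\preceq W\preceq wI$.

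We have $Mn=\rho a$, $Mv=\rho a'$ and $Sv=\lambda Mv$, where $\lambda=\beta\sigma\epsilon^2/\rho<1$. Choose $\theta$ with $m=\lambda$. Then
$$\lambda/s+(1-\lambda)s=\bar s+s-\lambda s=\lambda/z.$$
For $u=\bar s\,n+zv$, it follows that
$$(S/s+sP)u=\lambda\rho(a+a')=\lambda\rho\,n,\qquad n^Tu=1.$$
Thus $\Phi u=0$ for $\nu=0$ and $H=-\lambda\rho\,nn^T$. Moreover $\|H\|\le18\beta^2\kappa^2/w\le L$, so Lemma 4.1 applies. For $\nu=1$ use (11), noting that $0\preceq W+H\preceq wI$. ∎

If $\beta\ge\bar cL$, the algorithm converges on these same objectives when $W=0$. The failure is therefore caused by the added proximal term.

The penalty must also dominate the increments of the weights, even when there is no curvature.

**Proposition 4.1.** *Let $W_r=\omega rI$ with $\omega\ge2\kappa\beta$. Then (2) fails for some initial point and some linear $f$ that is constant on the feasible set.*

*Proof.* Let $f(x)=\langle\zeta^0,Ax\rangle$ with $\zeta^0\in\operatorname{range}A$. Put $\zeta^r=\zeta^0+\mu^r$, $p^r=Ax^r$ and $X_r=AP_r^{-1}A^T$. By (3),
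$$p^{r-1}=p^r+X_r\zeta^r,\qquad \zeta^{r-1}=\zeta^r-\beta p^r.$$
Let $\varrho=\operatorname{rank}A$. On $(\operatorname{range}A)^2$, this backward step has determinant $\det(I+\beta X_r)\le(1+\frac1{2r})^{\varrho}$.

Since $\prod_{j\le r}(1+\frac1{2j})\le2\sqrt r$, the linear map $\Psi_r:(p^0,\zeta^0)\mapsto(p^r,\zeta^r/\sqrt r)$ has determinant at least $(2r)^{-\varrho}$. The arithmetic–geometric mean inequality gives $\|\Psi_r\|_F^2\ge\varrho/r$. Hence $\sum_r(\|p^r\|^2+\|\zeta^r\|^2/r)$ diverges for at least one initial vector in an orthonormal basis. Since $\|A^T\zeta^r\|^2\ge\sigma\|\zeta^r\|^2$, (2) fails. ∎

## 5. Extension: Separable Objectives

The objectives in Theorem 4.1 may couple the blocks. We now classify the fully decomposable case: the blocks are scalar, $C\succeq I$ is diagonal, and $f(x)=\sum_if_i(x_i)$. For square matrices, a set subscript denotes a principal submatrix. The next lemma freezes unwanted coordinates by giving them large weights.

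**Lemma 5.1.** *Let $W\succ2LI$ and $H$ be diagonal, with $\|H\|<L$. Suppose that for $\nu=0$ some principal submatrix of $\Phi$ is singular. Then each version of the algorithm can oscillate for some diagonal weight, with a separable objective.*

*Proof.* Choose a minimal $\mathcal J$ with $\det\Phi_{\mathcal J}=0$, and let $j\in\mathcal J$. Add $t$ to every weight outside $\mathcal J$. As $t\to\infty$, the scalar Schur complement of $\Phi$ onto coordinate $j$ tends to
$$\det\Phi_{\mathcal J}/\det\Phi_{\mathcal J\setminus\{j\}}=0,$$
where an empty determinant is $1$. The numbers $1$ and $s$ span $\mathbb C$ over $\mathbb R$. For large $t$, small real changes of $H_{jj}$ and $W_{jj}$ therefore make this complement zero while preserving $\|H\|<L$ and $W\succ2LI$. Apply Lemma 4.1 and (11). ∎

Join coordinates $i$ and $j$ when $A_i^TA_j\ne0$. Call the column submatrices given by the connected components of this graph the *components* of $A$.

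**Theorem 5.1.** *If every component of $A$ is uniform, there is $\bar c$ such that, under A1–A3, the condition $\beta\ge\bar c\,\ell$ ensures convergence for all separable objectives and all diagonal weights. Otherwise, for every $\beta>0$, the algorithm can oscillate for some diagonal weight, with a separable objective.*

*Proof.* Recursion (3) splits over the components, so the first claim follows from Theorem 3.2. Components that are injective or zero are covered by the same proof, with $G_r=0$ in the former case and $c_r=1$ in the latter.

Suppose that a component is not uniform. It then contains a minimal dependent set $\mathcal I$ of columns that does not span it. By connectivity, some column $A_j$ outside the range of $A_{\mathcal I}$ is not orthogonal to that range. Let $\mathcal J=\mathcal I\cup\{j\}$.

Choose $n\in\ker A$ with support exactly $\mathcal I$. Let $v$ be supported on $\mathcal J$, with $v_j=1$ and $v_{\mathcal I}=-A_{\mathcal I}^\dagger A_j$. Then $v_{\mathcal I}$ is nonzero and orthogonal to $n_{\mathcal I}$. Also $(Sv)_{\mathcal I}=0$ and $q:=\|v\|_S^2>0$.

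On diagonal matrices $H$ supported on $\mathcal I$, the functionals $n^THn$ and $n^THv$ are linearly independent. Hence
$$\psi(H)=v^THv-\frac{(n^THv)^2}{n^THn}$$
is unbounded below on $\{\|H\|<L,\ n^THn>0\}$. It is homogeneous of degree one, so we can fix such an $H$ with $\psi(H)=-q$.

Take $\nu=0$. Give coordinate $j$ the weight $3L+w'$ and every other coordinate the weight $3L$. Since $S_{\mathcal I}$ has kernel spanned by $n_{\mathcal I}$, block inversion shows that, as $\theta\downarrow0$,
$$\Phi_{\mathcal I}^{-1}\to n_{\mathcal I}n_{\mathcal I}^T/(n^THn),\qquad(\Phi v)_{\mathcal I}\to(Hv)_{\mathcal I}.$$
The Schur complement of $\Phi_{\mathcal J}$ onto coordinate $j$ is therefore
$$v^T\Phi v-(\Phi v)_{\mathcal I}^T\Phi_{\mathcal I}^{-1}(\Phi v)_{\mathcal I}=q/s+sw'-q+o(1),$$
with a remainder independent of $w'$.

The first three terms cancel when $w'=q/m$. The remainder can be cancelled by a real change $o(1/\theta)$ in $w'$ and a real change $o(1)$ in $H_{jj}$. Since $m\sim\theta^2$, we retain $w'>0$ and $\|H\|<L$ for small $\theta$. Lemma 5.1 now applies. ∎

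## 6. Application: Distributed Optimization with Uncoordinated Stepsizes

Let $K\ge2$ agents form a connected simple graph, and let $f(x)=\sum_if_i(x_i)$, where the $x_i$ have a common dimension. Take $A$ and $B$ to be the signed and signless block incidence matrices. Then $C=\operatorname{diag}(2\deg(i)\,I)$, and the linearized algorithm is
$$
\begin{aligned}
x_i^r&=x_i^{r-1}-\tau_i^r\Big(\nabla f_i(x_i^{r-1})+y_i^{r-1}+\beta\sum_{j\sim i}(x_i^{r-1}-x_j^{r-1})\Big),\\
y_i^r&=y_i^{r-1}+\beta\sum_{j\sim i}(x_i^r-x_j^r),
\end{aligned}
$$
with $\tau_i^r=1/(2\beta\deg(i)+w_i^r)$. For zero weights this is the form of EXTRA derived in [1].

Assumption A3 is now entirely local. Each agent may use any stepsizes in $(0,1/(2\beta\deg(i))]$ whose reciprocals change by at most $\omega$ per iteration.

Let $\mathcal R$ be the largest effective resistance between two nodes. Equivalently, it is the least constant such that $\|x_i-x_j\|^2\le\mathcal R\|Ax\|^2$ for all $x,i,j$.

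**Theorem 6.1.**

1. *Assume A1–A3 with block weights, and let $\beta\ge100(L+\omega)K\mathcal R$. Then every run converges. Moreover, for all agents $i,j$,*
$$x_i^r-x_j^r\to0,\qquad\sum_{l=1}^K\nabla f_l(x_i^r)\to0.$$
2. *If $\beta<LK\mathcal R/4$, the algorithm can oscillate for some constant block weight, with scalar local functions.*

*Proof.* Every block of $\Pi_rx$ is the average of the $x_i$ with weights $1/\tau_i^r$. So every block of $R_rx$ has squared norm at most $\mathcal R\|Ax\|^2$. Writing $\Sigma_r=\sum_i1/\tau_i^r$, we obtain
$$\|R_rx\|^2\le\frac{K\mathcal R}\beta\|x\|_S^2,\qquad c_r\le\frac{\mathcal R\Sigma_r}\beta,\qquad k_r=\frac K{\Sigma_r}.$$
Testing on the indicator of one node gives $K\mathcal R\ge1$. Thus Theorem 3.1 applies with $\gamma=\Gamma=K\mathcal R/\beta$. In particular, $e^r\to0$.

Let $\Pi_0$ be the Euclidean projection onto $\ker A$, and let $\phi^r=\Pi_0\nabla f(\bar x^r)$. By (2) and A3, $\liminf\|\phi^r\|=0$. Here $G_r=k_r\Pi_0$, so (9) gives
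$$a_r^2=\|\bar d^r\|\,\|\Pi_0\tilde g^r\|.$$
This sequence is summable by (10). Also $\bar d^r\to0$ and $\Pi_0\tilde g^r-\phi^r\to0$. For every $\epsilon>0$, it follows that
$$\sum_{r:\ \|\phi^r\|\ge\epsilon}\|\bar d^r\|<\infty.$$
Since $\|\phi^{r+1}-\phi^r\|\le L\|\bar d^r\|\to0$, the norm of $\phi^r$ can rise from below $\epsilon$ to above $2\epsilon$ only finitely often. Hence $\phi^r\to0$, which proves part 1.

For part 2, choose $x\in\mathbb R^K$ and nodes $i,j$ with $x_i-x_j=1$ and $\|Ax\|^2=1/\mathcal R$. Every node $l$ satisfies $(x_l-x_i)^2+(x_l-x_j)^2\ge\frac12$. Thus $\|x-x_o\mathbf 1\|^2\ge K/4$ for some $o\in\{i,j\}$.

Let $\mathcal J$ contain all nodes except $o$. The smallest eigenvalue $q$ of $S_{\mathcal J}$ satisfies
$$0<q\le4\beta/(K\mathcal R)<L.$$
Choose $W$ so that $M=\rho I$ with $\rho$ large. Take $\nu=0$, $H=-qI$ and $m=q/(\rho-q)$. On the corresponding eigenvector, $\Phi_{\mathcal J}$ acts as
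$$q/s+(\rho-q)s-q=q\,(1/s+1/\bar s-1)=0.$$
Lemma 5.1 completes the proof. ∎

On complete graphs $K\mathcal R=2$, and on paths $K\mathcal R=K(K-1)$. In both cases, arbitrary constant weights need a penalty of the same order as the one that the descent estimate of [1] requires for $W=0$. On bounded-degree expanders, a penalty of order $L$ suffices for $W=0$, whereas arbitrary weights require order $LK$.

**Remark 6.1 (Coordinatewise stepsizes).** It matters that each agent uses a scalar weight. Take two agents with $x_i\in\mathbb R^2$, and let both use the weight $\operatorname{diag}(0,w)$. In the proof of Theorem 4.1(1), we then have $n=\frac12(1,0;1,0)$ and $v=\frac12(0,1;0,-1)$. The matrix $H$ has the same norm, and the same action on $n$ and $v$, as the block diagonal matrix with blocks
$$2\beta\begin{pmatrix}h&-\eta\\-\eta&0\end{pmatrix},\qquad 2\beta\begin{pmatrix}h&\eta\\\eta&0\end{pmatrix}.$$
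So the algorithm can oscillate on an objective $f_1(x_1)+f_2(x_2)$ whenever $L<\beta\le L^{4/5}w^{1/5}/10$. No fixed penalty accommodates all diagonal preconditioners, even if the agents agree on the preconditioner.

## 7. Concluding Remarks

Whether Prox-PDA tolerates arbitrary block stepsizes at a fixed penalty is decided by the ranks of the column groups of $A$. For uniform constraints, any weights that slow the correction of infeasibility also slow every feasible motion, and one penalty suffices. For the other constraints these time scales can separate, and the penalty must grow as the fifth root of the largest weight.

Three points remain open. The constant $\bar c$ can be large, and we have identified its dependence on $A$ only for graphs. For unbounded weights we prove full asymptotic stationarity for consensus, but only (2) in general. Finally, Proposition 4.1 shows that the penalty must be at least of order $\omega$, but we do not know whether $\omega$ must also enter the terms that involve $w$.
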